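# How Far Must Points Move to Hide Two Clusters? Sharp Robust Thresholds for Partial Recovery of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much adversarial movement partial recovery of a high-dimensional two-component Gaussian mixture can survive. If the root mean square movement is below an explicit radius $R_*$, a semidefinite program followed by rounding succeeds. Above $R_*$ no polynomial-time algorithm succeeds, assuming the spiked Wishart conjecture. Near the classical spectral threshold we prove unconditionally that movement $(1+o(1))R_*$ defeats every estimator. In the same regime we find the sharp constant, again unconditionally, when $\epsilon N$ of the $N$ points are moved by at most $R$ each and $\epsilon\le 1/5$. In particular, a movement of size $R$ raises the threshold by order $\sqrt R$.

## 1 Introduction

Given $N$ points from two clusters, partial recovery asks for labels that beat a random guess. The basic model is $x_i=\pm\mu+g_i\in\mathbb R^d$, with independent uniform signs, standard Gaussian noise, and $\mu$ uniform on the sphere of radius $\theta$. When $d/N\to\gamma\in(0,\infty)$, partial recovery is possible exactly when
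$$\lambda:=\theta^2/\sqrt\gamma>1,$$
and the top singular vector then achieves it [BBP05, BN12, BMV+18].

Where does this threshold go if an adversary moves the points? And can an efficient algorithm still reach it?

Mixon, Villar and Ward [MVW16] analyzed a semidefinite program (SDP) for clustering mixtures. Chen [Che16] studied it when $\epsilon N$ points are each moved a bounded distance. Those guarantees, like later ones for monotone adversaries [AV18, FC18] and for outliers [JYK23], need a separation well above the threshold.

Robustness at the threshold has mostly been studied for block models and spiked matrices. Moitra, Perry and Wein [MPW16], whose work motivated [Che16], showed that a monotone adversary strictly shifts the block model threshold. In the other direction, [DdNS21, DdHS23, IS26] give algorithms that tolerate sufficiently small corruptions. To our knowledge, the shifted threshold has not been located for Gaussian mixtures.

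We locate it for bounded movement. Put
$$s_+=(1+\sqrt\gamma)^2,\qquad s_*=1+\gamma+\sqrt\gamma\,(\lambda+\lambda^{-1}),\qquad R_*=\sqrt{s_*}-\sqrt{s_+}.$$
For $g\sim\mathcal N(0,1)$, define $t_\epsilon$ by $\mathbb P(|g|>t_\epsilon)=\epsilon$, and let $\psi(\epsilon)=\mathbb E[|g|1_{|g|>t_\epsilon}]$. We prove the following.

- For every $\lambda>1$, an SDP tolerates root mean square movement $R<R_*$ (Theorem 3.1).
- For every $\lambda>1$, no polynomial-time algorithm tolerates $R>R_*$, assuming Conjecture 2.2 (Theorem 3.4). This is our only conditional result.
- As $\lambda\downarrow1$, no estimator at all tolerates movement $(1+o(1))R_*$ (Theorem 3.7).
- In the model of [Che16] with fixed $\epsilon\le1/5$, the critical distance as $\lambda\downarrow 1$ is $(1+o(1))R_*/\psi(\epsilon)$, both for efficient algorithms and for arbitrary estimators (Theorems 3.1 and 3.7).

Equivalently, moving $\epsilon N$ points by a small distance $R$ shifts the threshold to
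$$\lambda=1+(1+o(1))\sqrt{2(1+\gamma^{-1/2})\,\psi(\epsilon)R}.$$
Pushing the two clusters together would shift it by only $O(R)$. The optimal attack instead pushes the top eigenvector back into the bulk of the spectrum.

Our algorithm is singular value thresholding [CCS10]. Our reduction builds on the quiet planting of Bandeira, Kunisky and Wein [BKW20]. The impossibility proof is a conditional second moment argument in the tradition of [BMV+18, PWBM18]. Its main difficulty is that the attack depends nonlinearly on the whole sample.

## 2 Preliminary: The Spiked Model and Partial Recovery

Let $z\in\{\pm N^{-1/2}\}^N$ be the normalized labels. The matrix with rows $x_i/\sqrt N$ is
$$Y=M+G,\qquad M=z\mu^T,$$
where $G$ has independent $\mathcal N(0,1/N)$ entries. The adversary sees the points and labels, and replaces $Y$ by $Y'=Y+E$.

An *$R$-adversary* must satisfy $\frac1N\sum_i|x_i'-x_i|^2\le R^2$, that is, $\|E\|_F\le R$. An *$(\epsilon,R)$-adversary* moves at most $\epsilon N$ points, each by at most $R$. It is in particular a $\sqrt\epsilon R$-adversary. An estimator $\hat z(Y')\in\{\pm N^{-1/2}\}^N$ achieves *partial recovery* against a class of adversaries if, for each of them, $|\langle\hat z,z\rangle|$ is bounded away from zero in probability. Estimators know the scalar parameters.

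We write $S=YY^T$, $S'=Y'Y'^T$ and $\delta=\lambda-1$. Thus $\Delta:=s_*-s_+=\sqrt\gamma\,\delta^2/\lambda$. The top singular vectors of $Y$ are $u_1,v_1$. The spectral measure $\nu_{vw}$ of two vectors is defined by $\int F\,d\nu_{vw}=v^TF(S)w$. Limits are in probability, and "whp" means with probability $1-o(1)$. Given $z$, the law of $Y$ is invariant under left rotations fixing $z$ and under all right rotations.

Let $\rho$ be the Marchenko–Pastur limit of the spectrum of $GG^T$. It has an atom of mass $(1-\gamma)_+$ at $0$, and its density vanishes like a square root at the top edge $s_+$.

**Proposition 2.1.** *Let $\lambda>1$. Then $\|G\|^2\to s_+$, and the empirical spectrum of $S$ tends to $\rho$. The top eigenvalue of $S$ tends to $s_*$, and all others are within $o(1)$ of $\operatorname{supp}\rho$. Moreover $\nu_{zz}$ tends to*
$$\nu=a^2\,\boldsymbol\delta_{s_*}+\frac{1+\sqrt\gamma/\lambda}{s_*-s}\,\rho(ds),\qquad a^2=\frac{1-\lambda^{-2}}{1+\theta^{-2}}.$$
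*Writing $\zeta=1+\gamma+\sqrt\gamma(w+1/w)$ with $|w|>1$, we have*
$$\int\frac{\zeta\,d\rho}{\zeta-s}=1+\frac{\sqrt\gamma}{w},\qquad \int\frac{\zeta\,d\nu}{\zeta-s}=\frac{1+\sqrt\gamma/w}{1-\lambda/w}.\tag{1}$$

These facts are standard [BS10, BN12, Noi21]. To check the normalization, note that $Y$ has the law of $G$ with its row in direction $z$ stretched by a factor tending to $(1+\theta^2/\gamma)^{1/2}$. The second formula in (1) then follows from the first by a Schur complement.

**Conjecture 2.2** (spiked Wishart hardness [BKW20]). *Fix $\beta\in(-1,0)$, and let $n/N$ tend to a limit in $(0,1)$. No randomized polynomial-time test distinguishes, with error $o(1)$, between $n$ samples from $\mathcal N(0,I_N)$ and $n$ samples from $\mathcal N(0,I_N+\beta zz^T)$, where $z$ is uniform on $\{\pm N^{-1/2}\}^N$.*

A low-degree lower bound supporting this conjecture is proved in [BKW20].

We also use a theorem of Székely and Bakirov [SB03]. If $Q$ is a positive semidefinite quadratic form in centered Gaussians and $\mathbb EQ\le1$, then
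$$\mathbb P(Q>x)\le\mathbb P(g^2>x)\qquad\text{for all }x\ge1.54.\tag{2}$$

The last preliminary collects the standard facts about posterior samples that we need.

**Lemma 2.3.** *Let a hidden variable $\xi$, which includes $z$, and an observation have joint density $\mathcal L$ with respect to a product probability measure $\mathbb P_0$. Let $\xi'$, including $z'$, be a fresh sample from the posterior. Primes denote evaluation at $\xi'$.*

*(a) For an event $\mathcal T$ about $\xi$ and the observation, and an event $\mathcal E$ about $(\xi,\xi')$,*
$$\mathbb P(\mathcal E)\le2\mathbb P(\mathcal T^c)+1/N+N\,\mathbb E_0[\mathcal L\mathcal L'1_{\mathcal T\cap\mathcal T'\cap\mathcal E}].$$

*(b) If $|\langle z,z'\rangle|<q^2/2$ whp, then every randomized unit-vector estimator has $|\langle\hat z,z\rangle|<q$ whp.*

*(c) Fix $q_0>0$. If $\delta$ is small enough, every randomized unit-vector estimator based on $Y$ has $|\langle\hat z,z\rangle|<q_0$ whp.*

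*Proof.* (a) The density of $\xi,\xi'$ and the observation is $\mathcal L\mathcal L'$ divided by the marginal density of the observation. That marginal is below $1/N$ with probability at most $1/N$.

(b) Suppose $\hat z$ succeeds with probability $\pi$. By Jensen's inequality, it has overlap at least $q$ with each of $n=\lceil2/q^2\rceil$ posterior samples with probability at least $\pi^n$. Two of those samples then have overlap at least $q^2-1/n\ge q^2/2$.

(c) Take $\xi=z$ and let $Y=G$ under $\mathbb P_0$. Given $\langle z,z'\rangle=q$,
$$\mathbb E_0\mathcal L\mathcal L'=\mathbb Ee^{Nq\langle\mu,\mu'\rangle}\le e^{N\lambda^2q^2/2+o(N)}.$$
The overlap $q$ has probability at most $e^{-N(q^2/2+q^4/12)}$. So (a) excludes overlaps with $q^2\ge7(\lambda^2-1)$, and (b) applies. □

## 3 Robustness of the Threshold for Partial Recovery

We proceed in three steps: recovery, hardness and impossibility.

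### Step 1: Recovery

Fix a small $\iota>0$ and put $\tau=\sqrt{s_+}+\iota$. Let $T$ solve the following program, which is an SDP:
$$\text{minimize}\quad\tfrac12\|Y'-T\|_F^2+\tau\|T\|_*.$$
Thus $T$ is obtained from $Y'$ by replacing each singular value $\sigma$ by $(\sigma-\tau)_+$.

**Theorem 3.1.** *Let $\lambda>1$. For suitable $\iota$, rounding $T$ achieves partial recovery in polynomial time:*

*(a) against $R$-adversaries, whenever $R<R_*$;*

*(b) against $(\epsilon,R)$-adversaries with $\epsilon\le1/5$, whenever $\psi(\epsilon)R\le(1-\kappa)R_*$ and $\delta<\delta_0(\gamma,\epsilon,\kappa)$. Here $\kappa\in(0,1)$ is arbitrary.*

The proof uses two lemmas.

**Lemma 3.2** (Rounding). *Suppose that whp a matrix $T$ has rank at most $C$, $\|T\|_F\le C$ and $|T^Tz|\ge c$, for known constants $C,c>0$. Then $T$ can be rounded in polynomial time to achieve partial recovery.*

*Proof.* Let $K=2C^2/c$. Obtain $\bar T$ by zeroing the rows of $T$ longer than $K/\sqrt N$. There are at most $C^2N/K^2$ such rows, so $|\bar T^Tz|\ge c/2$. Draw a uniform unit vector $v$ in the row space of $T$. Choose the signs of $\hat z$ independently, with means $\sqrt N(\bar Tv)_i/K$. Then
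$$\langle\hat z,z\rangle=\langle v,\bar T^Tz\rangle/K+o(1).$$
This is bounded away from zero in probability because the rank is bounded. □

For a matrix $B$ with rows $B_i$, define
$$\|B\|_\epsilon=N^{-1/2}\max_{|\mathcal I|\le\epsilon N}\sum_{i\in\mathcal I}|B_i|.$$
Then $\|B\|_\epsilon\le\|B\|_F$, and an $(\epsilon,R)$-adversary has $|\langle E,B\rangle|\le R\|B\|_\epsilon$.

**Lemma 3.3.** *Fix $\epsilon\le1/5$, an integer $k$ and $x>0$. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue at least $s_+-\delta$. If $\delta$ is small enough, then whp $\|\Pi B\|_\epsilon\le\psi(\epsilon)+x$ for all $B$ with rank at most $k$ and $\|B\|_F\le1$.*

*Proof.* By Proposition 2.1, $\Pi$ has rank $O(\delta^{3/2}N)$ and $|\Pi z|^2=O(\delta^{1/2})$. Given its dimension $n$, the range of $(I-zz^T)\Pi$ is a uniform subspace of $z^\perp$. Realize it as the range of $(I-zz^T)\Gamma$, where $\Gamma$ is $N\times n$ with independent $\mathcal N(0,1/N)$ entries.

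The singular values of $\Gamma$ are $1+O(\delta^{3/4})$, and $|\Gamma^Tz|=O(\delta^{3/4})$. After a right rotation, $\Pi B$ is therefore within Frobenius distance $O(\delta^{1/4})$ of some $\Gamma A$, with $A\in\mathbb R^{n\times k}$ and $\|A\|_F\le1$.

For fixed $A$, the quantity $Q=N|(\Gamma A)_1|^2$ is a quadratic form as in (2). Since $t_\epsilon^2>1.6$,
$$\mathbb E\|\Gamma A\|_\epsilon\le\epsilon t_\epsilon+\mathbb E(\sqrt Q-t_\epsilon)_+\le\epsilon t_\epsilon+\mathbb E(|g|-t_\epsilon)_+=\psi(\epsilon).$$
By Gaussian concentration, a deviation of $x/3$ has probability at most $e^{-Nx^2/18}$. An $(x/6)$-net of the matrices $A$ has size $e^{O(\delta^{3/2}N)}$, so a union bound finishes the proof. □

*Proof of Theorem 3.1.* Whp $\|G\|\le\tau$. The matrix $P=Y'-T$ is the Frobenius projection of $Y'$ onto the operator norm ball of radius $\tau$. Hence $\langle T,G-P\rangle\le0$ and $\|T\|_F\le\theta+\|E\|_F$. Weyl's inequality gives $\operatorname{rank}T\le1+4\|E\|_F^2/\iota^2$.

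Put $F=Y-P=T-E$. Then
$$\langle T,F\rangle\le\langle T,M\rangle,\qquad u_1^TFv_1\ge R_*-\iota-o(1).\tag{3}$$
Since $\langle T,M\rangle\le\theta|T^Tz|$, Lemma 3.2 reduces the theorem to bounding $\langle T,M\rangle$ below by a positive constant.

(a) By (3),
$$R^2\ge\|T-F\|_F^2\ge(R_*-\iota)^2-2\langle T,M\rangle-o(1).$$
Take $\iota<R_*-R$.

(b) Take $\iota=\kappa R_*/4$. Then $\|E\|_F=O(\delta^2)$, and the rank of $T$ is bounded independently of $\delta$. Let $B=u_1v_1^T-cT$, where $c=0$ if $\|T\|_F\le\iota$, and $c=(u_1^TTv_1)_+/\|T\|_F^2$ otherwise. In both cases
$$\|B\|_F\le1,\qquad c\|T\|_F\le1,\qquad c\le1/\iota,\qquad\langle T,B\rangle\le\iota.$$
By (3),
$$\langle-E,B\rangle=\langle F,B\rangle-\langle T,B\rangle\ge R_*-2\iota-\langle T,M\rangle_+/\iota-o(1).$$

Since $\|S'-S\|=O(\delta^2)$, the Davis–Kahan theorem gives $\|(I-\Pi)B\|_F=O(\delta)$. For small $\delta$, Lemma 3.3 then gives $\|B\|_\epsilon\le(1+\kappa/4)\psi(\epsilon)$. Thus $\langle-E,B\rangle\le R_*-3\iota$, and $\langle T,M\rangle\ge\iota^2-o(1)$. □

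### Step 2: Hardness

Movement $R_*$ suffices to remove the outlying singular value. We show that, at negligible extra cost, the adversary can then produce an instance that encodes the Wishart problem.

**Theorem 3.4.** *Assume Conjecture 2.2. If $\lambda>1$ and $R>R_*$, no polynomial-time algorithm achieves partial recovery against $R$-adversaries.*

The extra cost is controlled by an estimate in the spirit of the Weyl–von Neumann theorem. We write $b_j$ for the part of a vector $b$ in block $j$.

**Lemma 3.5.** *Let $\Lambda$ be diagonal with $\|\Lambda\|=O(1)$. Suppose its indices form $O(1/w)$ blocks, on each of which $\Lambda$ varies by $O(w)$. If unit vectors $b,b'$ satisfy $\sum_j(|b_j|-|b'_j|)^2\le w$, then some orthogonal matrix $\Omega$ has $\Omega b=b'$ and $\|\Omega^T\Lambda\Omega-\Lambda\|_F=O(\sqrt w)$.*

*Proof.* In each block, reflect $b_j$ onto the direction of $b_j'$. A reflection differs from the identity in rank one and commutes with scalars, so it changes that block of $\Lambda$ by $O(w)$ in Frobenius norm. The squares of these changes sum to $O(w)$. The image of $b$ is now within $\sqrt w$ of $b'$. Finish with a plane rotation through an angle $O(\sqrt w)$. □

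*Proof of Theorem 3.4.* Fix a small $w$. Partition the limiting support of the bulk singular values into $O(1/w)$ pieces, each of positive mass and diameter at most $w$. Let $c_j^2$ be the $\nu$-mass of piece $j$, with $a^2$ added to the top piece. Fix $\omega>0$ below the $\rho$-mass of every piece, and put $m=\lfloor\omega N\rfloor$.

*The reduction.* We are given $N-m+\lceil\sqrt N\rceil$ samples as in Conjecture 2.2. Let $V$ be the orthogonal complement of the first $N-m$ samples.

Simulate an independent mixture. Let $\Lambda$ list its $N$ singular values, padded with zeros if necessary, with the largest lowered to equal the second. Group the indices into blocks according to the nearest piece. Whp each block has at least $m$ indices.

Let $V_0$ be spanned by the vectors $\sum_jc_je_{j,l}$ for $l\le m$, where $e_{j,l}$ is the $l$th coordinate vector in block $j$. Every unit vector in $V_0$ has block norms $c_j$. Choose $U'$ uniformly among orthogonal matrices with $U'V_0=V$. Output a uniform $N\times d$ matrix $Y'$ with $Y'Y'^T=U'\Lambda^2U'^T$.

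In the planted case, $V$ is the image of a uniform subspace under $(I+\beta zz^T)^{-1/2}$. So the squared length of the projection of $z$ on $V$ tends to
$$\frac{\omega}{\omega+(1+\beta)(1-\omega)}.$$
Fix $\beta$ so close to $-1$ that $b'=U'^Tz$ has $\sum_j(|b_j'|-c_j)^2\le w/2$ whp.

*An adversary can produce the same law.* Given $(z,Y)$, it first lowers the top singular value to the second, at cost $R_*+o(1)$. Call the result $Y_1$, and write $H=(Y_1Y_1^T)^{1/2}=U\Lambda U^T$. This $\Lambda$ has the same law as in the reduction. By Proposition 2.1, $b=U^Tz$ has $|b_j|\to c_j$.

The adversary samples $b'$ from its law in the reduction, given $\Lambda$. It applies Lemma 3.5 and forms $H'=U\Omega^T\Lambda\Omega U^T$. It outputs the matrix $Y'$ nearest to $Y_1$ with $Y'Y'^T=H'^2$. By the Procrustes formula,
$$\|Y'-Y_1\|_F^2=\operatorname{Tr}H^2+\operatorname{Tr}H'^2-2\|HH'\|_*\le\|H-H'\|_F^2=O(w).$$
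For small $w$ the total cost is below $R$ whp. Otherwise the adversary does nothing.

Conjugate this procedure by a random left rotation fixing $z$ and a random right rotation. Its output law is then invariant under those rotations, as is the output of the reduction. The orbit of $Y'$ is determined by $(\Lambda,b')$. Hence the two laws of $(z,Y')$ agree up to $o(1)$ in total variation.

*The test.* Run the supposed algorithm on $Y'$. Average $\langle y,\hat z\rangle^2$ over the unused samples $y$. Up to an error $O_{\mathbb P}(N^{-1/4})$, the average is $1$ in the null case and $1+\beta\langle\hat z,z\rangle^2$ in the planted case. Comparing it with $1-N^{-1/8}$ contradicts Conjecture 2.2. □

For large $\lambda$ the restriction to efficient algorithms is necessary. As $\theta\to\infty$ we have $R_*=\theta-\sqrt\gamma-1+o(1)$, and exhaustive search does better.

**Proposition 3.6.** *Without a time limit, partial recovery against $R$-adversaries is possible if $R<\sqrt{\theta^2+\gamma}-\sqrt\gamma-\sqrt{2/\pi}$.*

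*Proof.* Put $\tau_0=\sqrt\gamma+\sqrt{2/\pi}$. Chevet's inequality and concentration give $|G^Tx|\le\tau_0+o(1)$ for all normalized sign vectors $x$, whp. Call $x$ plausible if $|Y'^Tx|\ge\tau_0+2\iota$. For small $\iota$, $z$ is plausible whp. Every plausible $x$ has $|(M+E)^Tx|\ge\iota$.

Fix $n>2(\theta+R)^2/\iota^2$. No $n$ plausible vectors can have pairwise overlaps at most $1/n$, since their Gram matrix would have norm at most $2$ and this would force $n\iota^2\le2\|M+E\|_F^2$. A maximal family with such overlaps thus has fewer than $n$ members, and one of them has overlap above $1/n$ with $z$. Apply Lemma 3.2 to the matrix with these columns. □

### Step 3: Impossibility

**Theorem 3.7.** *Fix $\gamma>0$, $\epsilon\in(0,1]$ and $\kappa_0>0$, and let $\delta>0$ be small enough. There is an $R$-adversary with $R=(1+\kappa_0)R_*$ against which every estimator has $\langle\hat z,z\rangle\to0$. There is also such an $(\epsilon,R)$-adversary with $R=(1+\kappa_0)R_*/\psi(\epsilon)$. Neither adversary uses the labels.*

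**The attack.** Fix $\kappa\in(0,1)$ and a bounded, odd, Lipschitz function $\varphi$ with $\psi:=\mathbb E[g\varphi(g)]>0$. Put
$$h=\frac{(1+\kappa)\Delta}{2\psi s_+},\qquad\eta^2=\kappa_1\delta,$$
where $\kappa_1>0$ is small in terms of $\gamma$ and $\kappa$. Draw a unit vector $u$ with density
$$Z(S)^{-1}\exp\big(-N|(S-s_*)u|^2/2\eta^2\big)$$
relative to the uniform measure. This is a blurred copy of the top eigenvector. Let $\Phi_i=\varphi(\sqrt Nu_i)/\sqrt N$, and output
$$Y'=AY,\qquad A=I-h\Phi u^T.$$
Point $i$ moves by $h|\varphi(\sqrt Nu_i)|\,|Y^Tu|$. The sign of $u$ does not affect $A$, so in the analysis we choose it to make $\langle u,z\rangle\ge0$.

In this step, $C,c$ and $O(\cdot)$ may depend on $\gamma,\varphi,\kappa,\kappa_1$, but not on $\delta$ or $N$. The symbol $o_\delta(1)$ refers to $\delta\to0$, and $o(1)$ to $N\to\infty$. Write $D(\zeta)=|\zeta-s_*|$. On $\operatorname{supp}\rho$ we have $D\ge\Delta\ge c\delta^2$.

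The first two lemmas describe the spectrum before and after the attack. The third shows that the resulting law is nearly uniform on a typical set. The fourth is the second moment estimate on that set.

**Lemma 3.8.** *(a) There are numbers $Z_N$ such that $Z(S)\ge Z_Ne^{-o(N)}$ whp. Moreover $Z(\tilde S)\le Z_Ne^{o(N)}$ for every bounded sequence $\tilde S\succeq0$ with limiting spectrum $\rho$ and at most two eigenvalues above $s_++o(1)$.*

*(b) Write $\Phi=\psi_uu+\psi_zz+\psi_ff$, where $f$ is a unit vector orthogonal to $u,z$ and $\psi_f\ge0$. The coefficients converge to limits of size $O(1)$, with $\psi_u=\psi+o_\delta(1)$ and $\psi_f\ge c$. With $\alpha^2=1-\eta^2\int D^{-2}d\rho$,*
$$\nu_{uu}\to\alpha^2\boldsymbol\delta_{s_*}+\eta^2D^{-2}\rho,\qquad\nu_{uz}\to a\alpha\,\boldsymbol\delta_{s_*},\qquad\nu_{ff}\to\rho,\qquad\nu_{fu},\nu_{fz}\to0.$$

*Proof.* Let $B=(S-s_*)^2+N^{-2}I$. Then $u$ is a $\mathcal N(0,\eta^2B^{-1}/N)$ vector conditioned to have length one. Up to a factor independent of $S$,
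$$Z(S)=\det(B)^{-1/2}\,\pi(1),$$
where $\pi$ is the density of the squared length of that Gaussian.

For the matrices in (a), $N^{-1}\log\det B\to2\int\log D\,d\rho$. Also $\pi\le N^{O(1)}$ everywhere, as is seen by conditioning on all but two coordinates in the eigenbasis. This gives the upper bound.

For our $S$, the part of the Gaussian orthogonal to $u_1$ has squared length tending to $\eta^2\int D^{-2}d\rho$. This is below $1/2$ for small $\kappa_1$, since the integral is of order $1/\delta$. The coordinate along $u_1$ has variance at most $N$ and inverse variance $o(N)$. Hence $\pi(1)\ge e^{-o(N)}$, which completes (a).

The same bounds show that the conditioning changes the law of the part orthogonal to $u_1$ by a density with $L^{3/2}$ norm $e^{o(N)}$. By Hölder's inequality, exponentially unlikely events remain unlikely. Gaussian concentration now gives the limits of $\nu_{uu}$ and $\nu_{uz}$.

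Given $z$ and $\langle u,z\rangle$, the vector $u$ is uniform. So the empirical law of $\sqrt N(z_i,u_i)$ tends to that of
$$(\varsigma,\ a\alpha\varsigma+\sqrt{1-a^2\alpha^2}\,g),\tag{4}$$
where $\varsigma$ is a random sign. Since $a^2=O(\delta)$ and $\varphi$ is not linear, the claims about the coefficients follow. Finally, given $(z,u)$, the law of $S$ is invariant under rotations fixing both vectors. This gives the limits involving $f$. □

**Lemma 3.9.** *For small $\delta$, whp every eigenvalue of $S'$ is within $o(1)$ of $\operatorname{supp}\rho$. The $2\times2$ matrix $\nu'$ of spectral measures of $(z,u)$ with respect to $S'$ converges. Its limit has a positive definite density with respect to $\rho$, and*
$$\nu'_{zz}\le CD^{-1}\rho,\qquad\nu'_{uu}\le C\delta D^{-2}\rho.\tag{5}$$

*Proof.* We have $A^{-1}=I+h'\Phi u^T$ with $h'=h/(1-h\langle\Phi,u\rangle)$. Hence
$$\zeta-S'=A(\zeta-S+\zeta W)A^T,\qquad W=h'(\Phi u^T+u\Phi^T)+h'^2\Phi\Phi^T.\tag{6}$$
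Use the basis $(e_1,e_2,e_3)=(u,z,f)$ and let $N\to\infty$. Write $W=\sum\mathbf W_{ij}e_ie_j^T$. All $\mathbf W_{ij}$ are $O(\delta^2)$, and $\mathbf W_{11}=(1+\kappa+o_\delta(1))\Delta/s_+$.

Let $\mathbf K_{ij}(\zeta)$ be the limit of $\zeta e_i^T(\zeta-S)^{-1}e_j$. By Lemma 3.8, partial fractions and (1),
$$\mathbf K_{11}=\frac{\zeta-\eta^2\ell}{\zeta-s_*},\qquad\ell=\frac{1+\sqrt\gamma/w}{(1+\sqrt\gamma\lambda)(1-1/(\lambda w))},\qquad\mathbf K_{12}=\frac{a\alpha\zeta}{\zeta-s_*}.$$
The entries $\mathbf K_{33}$ and $\mathbf K_{22}$ are the two functions in (1), and $\mathbf K_{13}=\mathbf K_{23}=0$. All entries extend continuously from the upper half-plane to $\mathbb R\setminus\{s_*\}$.

Restrict to $|\zeta|\le2s_+$ and $D\ge\Delta/2$. There $\ell=O(1/\delta)$. Also $\mathbf K_{22}=O(D^{-1/2})$, because $D=\sqrt\gamma\,|w-\lambda||w-\lambda^{-1}|/|w|$. Introduce the weights
$$(\omega_1,\omega_2,\omega_3)=(\delta^{1/2}/D,\ D^{-1/2},\ 1).$$
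Column $j$ of $\mathbf{WK}$ is $O(\delta^{3/2}\omega_j)$. So the matrix with entries $\omega_i(\mathbf{WK})_{ij}/\omega_j$ has first row $O(1)$ and other rows $O(\delta^{1/2})$. It follows that
$$\mathcal D(\zeta):=\det(I+\mathbf{WK})=1+\mathbf W_{11}\mathbf K_{11}+O(\delta^{1/2}).$$
Put $s_0=s_+-\kappa\Delta$. For a constant $C_\gamma$ depending only on $\gamma$, we obtain
$$\Big|\mathcal D(\zeta)-\frac{\zeta-s_0}{\zeta-s_*}\Big|\le C_\gamma\kappa_1+o_\delta(1).$$

For small $\kappa_1$, this gives $|\mathcal D|\ge\kappa/10$ when $|\zeta-s_0|\ge\kappa\Delta/2$. The remaining real points $s$ lie in the bulk, where the density $\rho'(s)$ is at least $c\delta$. There
$$|\operatorname{Im}\mathbf K_{11}|=\pi s\eta^2\rho'(s)/D^2\ge c\delta^{-2},$$
so $|\mathcal D|\ge c$ again.

By (6), $\det(\zeta-S')/\det(\zeta-S)$ converges to a positive multiple of $\mathcal D$, locally uniformly off $\operatorname{supp}\rho\cup\{s_*\}$. The function $\mathcal D$ winds $-1$ times on the circle $D=\Delta/2$, which encloses one eigenvalue of $S$. So that circle encloses no eigenvalue of $S'$. Outside the circle, $\mathcal D$ has no real zeros in our range. This proves the first claim.

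By (6), for $v$ in the span of $u,z,f$, the form $\zeta v^T(\zeta-S')^{-1}v$ tends to the quadratic form of $\mathbf K(I+\mathbf{WK})^{-1}$ at the coordinates of $A^{-1}v$. This limit is continuous up to $\operatorname{supp}\rho$. Its imaginary part is
$$\tilde v^*(\operatorname{Im}\mathbf K)\tilde v,\qquad\tilde v=(I+\mathbf{WK})^{-1}A^{-1}v.$$
By Stieltjes inversion, $\nu'_{vv}$ has a positive density on $(0,\infty)$ with respect to $\rho$, bounded by $C\sum_i\omega_i^2|\tilde v_i|^2$.

In this weighted norm $I+\mathbf{WK}$ is bounded and has determinant of modulus at least $c$, so its inverse is bounded. The map $A^{-1}$ is bounded too, because the entries of $A^{-1}-I$ are $O(\delta^2)$ and $\omega_i/\omega_j=O(\delta^{-2})$. This gives (5) on $(0,\infty)$.

At $0$, the matrix $\mathbf K(0)\succeq0$ lists the atoms before the attack. The matrix $\mathbf K(0)(I+\mathbf{WK}(0))^{-1}$ lies between $\mathbf K(0)/2$ and $2\mathbf K(0)$. So the same conclusions hold for the atom. □

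**The typical set.** Put $r=(S'-s_*)u$. Let $p$ be the unit vector along the component of $r$ orthogonal to $z,u$. Since $\|S'-S\|=O(\delta^2)$, Lemma 3.8 gives, in the limit,
$$p=\frac{r+O(\delta)u+O(\delta)z}{\eta(1+o_\delta(1))},\qquad\chi:=\lim\langle f,p\rangle=O(\delta^{3/2}).\tag{7}$$

Write $S'=U\Lambda U^T$, resolving all ambiguities in $U$ uniformly at random. From now on we condition on $\Lambda$. We may assume that its empirical law tends to $\rho$ and that it has no outliers.

Partition $\operatorname{supp}\rho$ into $L$ pieces of positive mass and diameter $O(1/L)$. Group the indices into blocks, of sizes $n_j$, according to the nearest piece. Let $b=U^T(z,u)\in\mathbb R^{N\times2}$. Define two events:

- $\mathcal A$: the $2\times2$ Gram matrix of every block of $b$ is within $o(1)$ of its limit.
- $\mathcal B$: $\psi_u,\psi_z,\psi_f$ and $\langle f,p\rangle$ are within $o(1)$ of their limits.

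We let the tolerance in $\mathcal A$ tend to zero slowly, let $L\to\infty$ much more slowly, and let the tolerance in $\mathcal B$ tend to zero more slowly still. Then $\mathcal T=\mathcal A\cap\mathcal B$ holds whp.

Let $\mathbb P_0$ make $z,u,U$ independent and uniform on the cube, the sphere and the orthogonal group. Under $\mathbb P_0$, the block Gram matrices $\Gamma_j$ have density proportional to $\prod_j\det\Gamma_j^{(n_j-3)/2}$. Their limits in $\mathcal A$ are positive definite. So doubling the tolerance changes $\mathbb P_0(\mathcal A)$ by a factor $e^{o(N)}$.

Given $b$ and $z$, the vector $u$ is uniform subject to its overlap with $z$. Given also $u$, the vector $p$ is uniform on the unit sphere of $\{z,u\}^\perp$. Therefore
$$\mathbb P_0(\mathcal T)\ge\mathbb P_0(\mathcal A)\,(1-\chi^2)^{N/2}e^{-o(N)}.\tag{8}$$

**Lemma 3.10.** *Given $\Lambda$, the density $\mathcal L$ of $(z,u,U)$ with respect to $\mathbb P_0$ satisfies $\mathcal L\le e^{o(N)}/\mathbb P_0(\mathcal T)$ whp.*

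*Proof.* Substitute $Y=A^{-1}Y'$. On $\{\langle u,z\rangle\ge0\}$, the joint density of $(z,u,Y')$ is proportional to
$$|\det A|^{-d}\;e^{-N\operatorname{Tr}S/2}\;\mathbb E_\mu e^{Nz^TY\mu}\;e^{-N|(S-s_*)u|^2/2\eta^2}\;Z(S)^{-1}.$$
The logarithm of the expectation is an $N\theta$-Lipschitz function of $(z^TSz)^{1/2}$. Moreover,
$$\begin{aligned}
\operatorname{Tr}S&=\operatorname{Tr}\Lambda+2h'\Phi^TS'u+h'^2|\Phi|^2u^TS'u,\\
z^TSz&=(z+h'\langle\Phi,z\rangle u)^TS'(z+h'\langle\Phi,z\rangle u),\\
Su&=(1+h'\langle\Phi,u\rangle)\big(S'u+h'(u^TS'u)\Phi\big).
\end{aligned}$$
Thus the first four factors depend only on $\Lambda$, on $z^TS'z$, and on the Gram matrix of $z,u,\Phi,S'u$. On $\mathcal T$ their product is constant up to $e^{o(N)}$.

For every $(z,u,U)$, the matrix $S$ is a bounded perturbation of $S'$ of rank at most two. By Lemma 3.8(a), there is a number $\mathcal L_*$ with two properties: $\mathcal L\ge\mathcal L_*e^{-o(N)}$ on all of $\mathcal T$, and $\mathcal L\le\mathcal L_*e^{o(N)}$ whp. Integrating the first bound gives $\mathcal L_*\le e^{o(N)}/\mathbb P_0(\mathcal T)$. □

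Now add to $\mathbb P_0$ an independent copy $(z',u')$, with the same $U$. It has its own $b',\Phi',f',p'$ and $\mathcal T'$.

**Lemma 3.11.** *There is $q_0>0$ such that the following holds for all small $\delta$ and every $q_1>0$. Let $\mathcal E$ be the event that $q_1\le|\langle z,z'\rangle|\le q_0$ and $|\langle z,u'\rangle|,|\langle u,z'\rangle|\le q_0$. Then*
$$\mathbb P_0(\mathcal T\cap\mathcal T'\cap\mathcal E)\le\mathbb P_0(\mathcal T)^2\,e^{-cq_1^3N+o(N)}.$$

*Proof.* Fix $q=\langle z,z'\rangle$. Discretize all other inner products among $z,u,p,f,z',u',p',f'$ into $e^{o(N)}$ cells of diameter $o(1)$. It suffices to treat one cell. We enlarge it by $o(1)$ when needed, and omit terms $o(1)$ from overlaps and rates. We expose the randomness in three stages.

*Stage 1: the coordinates $b,b'$.* These determine the overlaps of $z,u,p$ with $z',u',p'$.

Given $q$, the law of $(b,b')$ would be the same if $z,z'$ were uniform on the sphere. In that spherical model $b$ and $b'$ are independent. The large deviation rates of $q$ on the sphere and on the cube differ by at most $q^4$, for small $q_0$. Replacing the exact value of $q$ by an interval of length $1/N$ moves $b'$ by $O(1/N)$, which we absorb by doubling the tolerance in $\mathcal A$. So this stage has probability at most
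$$\mathbb P_0(\mathcal A)^2e^{N(q^4-J_1)},$$
where $e^{-NJ_1}$ is the probability of the cell for two independent samples conditioned on $\mathcal A$.

Each such sample is invariant under independent rotations within the blocks. For a uniform block rotation $\Omega$ and fixed vectors $v,v'$,
$$\mathbb P(|\langle\Omega v,v'\rangle|\ge x)\le2\exp\Big(-\frac{x^2}{2\sum_j|v_j|^2|v_j'|^2/n_j}\Big).\tag{9}$$
By (5), the ratio $N|v_j|^2/n_j$ is at most $C\delta^{-2}$ for $v=z$ and at most $C\delta^{-3}$ for $v=u$. It is at most $C$ for $v=r/\eta$. For $r$ we first replace $\Lambda$ by a scalar on each block, which changes $r$ by $o(1)$. Using (7) and (9), we get
$$\begin{gathered}
\langle z,z'\rangle^2+\langle u,z'\rangle^2\le CJ_1/\delta^2,\qquad\langle u,u'\rangle^2\le CJ_1/\delta^3,\\
\langle p,z'\rangle^2\le CJ_1/\delta,\qquad\langle p,u'\rangle^2+\langle p,p'\rangle^2\le CJ_1/\delta^2.
\end{gathered}\tag{10}$$
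The same bounds hold with the two copies exchanged.

By (5) again, the blocks with $D\le x$ contribute at most $C\sqrt x$ to $|q|$. On the other blocks, the sum in (9) for $z,z'$ is at most $C/(N\sqrt x)$. Taking $\sqrt x=|q|/2C$ gives
$$J_1\ge c|q|^3,\qquad\text{and hence}\qquad q^4\le Cq_0J_1.\tag{11}$$

Call the cell *degenerate* if some unit vector $v\in\operatorname{span}(z,u)$ is within $t$ of a unit vector $v'\in\operatorname{span}(z',u')$. Pass to nets of constant size, so that $|\Omega v-v'|\le3t$ for one of boundedly many pairs.

The blocks with $|(\Omega v)_j-v'_j|\le5t|v_j|$ then carry at least half of $|v|^2$. So their total dimension is at least $c\delta^3N$. Block $j$ has this property with probability at most $(10t)^{n_j-1}$. A union bound over the $2^L$ sets of blocks gives $J_1\ge c\delta^3\log(1/10t)$.

Since $\chi^2\le C\delta^3$, we can fix $t$, independently of $\delta$ and $q_0$, so that degenerate cells have $J_1\ge8\chi^2$. For them, Stage 1, (8) and (11) already bound the required ratio by $e^{-NJ_1/2}$. From now on the cell is not degenerate, so the Gram matrix of $z,u,z',u'$ has bounded inverse.

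*Stage 2: the vectors $z,u,z',u'$.* Given $b,b'$, the pair $(z,z')$ is uniform with overlap $q$, and $U$ is uniform subject to the two resulting constraints. Consider the event that both copies have the coefficients required by $\mathcal B$, and that the overlaps of $f,f'$ with each other and with $z,u,z',u'$ lie in the cell. Let $e^{-NJ_2}$ be the supremum of its conditional probability, and put $J=J_1+J_2$.

Because $\Phi$ is Lipschitz in $u$, conditioning on exact overlaps or on cells makes no difference to the bounds below. Let $e_1,\dots,e_4$ be the Gram–Schmidt basis obtained from $z,u,z',u'$. Subscripts $\parallel$ and $\perp$ denote components in this span and in its complement.

Given $z,u,z'$, the vector $e_4$ is uniform. So $\langle f,e_4\rangle^2\le CJ_2$.

Next let $y=(\langle z',e_1\rangle,\langle z',e_2\rangle)$ and $x=\langle z',f\rangle$. The law of $(z,u,z')$ is that of an independent uniform sign vector $z'$, conditioned on $y$. By the binomial and spherical formulas, this conditioning has probability at least $e^{-N(|y|^2/2+C|y|^4)}$. By Hoeffding's inequality, the pair $(y,x)$ has probability at most $e^{-N(|y|^2+x^2)/2}$. With (10), this gives
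$$\langle f,e_3\rangle^2\le C(J_2+|y|^4)\le C(1+q_0^2/\delta^2)J.$$

Finally, let $\Sigma$ be the sum of the four squared overlaps between $(z,u)$ and $(z',u')$. For independent copies, $\Phi'$ has entries $O(N^{-1/2})$ with independent uniform signs. So $|\langle f,\Phi'\rangle|\ge x$ has probability at most $e^{-cNx^2}$. If $\Sigma$ is small, the four overlaps lie in their cell with probability at least $e^{-CN\Sigma}$. Hence
$$\langle f,\Phi'\rangle^2\le C(J_2+\Sigma)\le CJ/\delta^3.$$
If $\Sigma$ is not small, the first inequality is trivial.

The vectors $f,p$ are orthogonal to $e_1,e_2$, and $f'_\perp=\Phi'_\perp/\psi_f$. Combining these facts with (10) and the last three bounds gives
$$|\langle f_\parallel,p_\parallel\rangle|\le C\big(q_0\delta^{-3/2}+\delta^{-1}\big)J,\qquad\vartheta:=|\langle f_\perp,f'_\perp\rangle\langle p_\perp,p'_\perp\rangle|\le C\delta^{-5/2}J.\tag{12}$$
By symmetry the first bound also holds for $f',p'$. Put $\upsilon=\langle f_\parallel,p_\parallel\rangle+\langle f'_\parallel,p'_\parallel\rangle$.

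*Stage 3: the vectors $p,p'$.* The remaining randomness is a uniform rotation of $p_\perp,p'_\perp$ in dimension $N-4$. The events $\mathcal B,\mathcal B'$ require
$$\langle f_\perp,p_\perp\rangle+\langle f'_\perp,p'_\perp\rangle=2\chi-\upsilon.$$
The left side is the inner product of the rotation with a fixed matrix of rank at most two and squared Frobenius norm at most $2+2\vartheta$. So in suitable bases, the $2\times2$ corner $X$ of the rotation satisfies
$$\tfrac12\|X\|_F^2\ge\chi^2-|\chi\upsilon|-\chi^2\vartheta.$$

The density of $X$ is $e^{o(N)}\det(I-XX^T)^{(N-9)/2}$, and $\det(I-XX^T)\le(1-\|X\|_F^2/2)^2$. By (7) and (12), this stage has probability at most
$$(1-\chi^2+|\chi\upsilon|+\chi^2\vartheta)^N\le(1-\chi^2)^Ne^{C(q_0+\delta^{1/2})JN}.$$

Multiply the three stages and divide by the square of (8). The resulting exponent, divided by $N$, is at most
$$-J+C(q_0+\delta^{1/2})J.$$
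For small $q_0$ and $\delta$ this is at most $-J/2$, and $J\ge cq_1^3$ by (11). □

*Proof of Theorem 3.7.* Let $(z',u')$ be a posterior sample given $Y'$. The attack uses only $Y$, so $z'$ and $u'$ are randomized estimators based on $Y$. By Lemma 2.3(c) and exchangeability, $|\langle z,z'\rangle|$, $|\langle z,u'\rangle|$ and $|\langle u,z'\rangle|$ are below $q_0$ whp.

Apply Lemma 2.3(a) given $\Lambda$, using the part of $\mathcal T$ on which the bound of Lemma 3.10 holds. By Lemma 3.11, $\mathbb P(\mathcal E)\to0$ for every $q_1>0$. Thus $\langle z,z'\rangle\to0$. By Lemma 2.3(b), $\langle\hat z,z\rangle\to0$ for every estimator.

It remains to check the budgets. We have $|Y^Tu|\le\sqrt{s_*}+o(1)$ and $\Delta=R_*(\sqrt{s_*}+\sqrt{s_+})$. So point $i$ moves by at most
$$(1+\kappa+o_\delta(1))\,\frac{R_*}{\psi}\,|\varphi(\sqrt Nu_i)|.$$
By (4), the limiting empirical law of $\sqrt Nu_i$ approaches $\mathcal N(0,1)$ as $\delta\to0$. Take $\kappa$ small compared with $\kappa_0$.

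For the $R$-adversary, let $\varphi$ be the identity clipped at a large constant. Then $(\mathbb E\varphi(g)^2)^{1/2}/\psi$ is as close to $1$ as we wish.

For the $(\epsilon,R)$-adversary, let $\varphi$ be a Lipschitz approximation of $\operatorname{sign}(x)1_{|x|>t_\epsilon}$ that is bounded by $1$ and vanishes on a neighborhood of $[-t_\epsilon,t_\epsilon]$. Then $\psi$ is as close to $\psi(\epsilon)$ as we wish, and fewer than $\epsilon N$ points move whp.

On the event of probability $o(1)$ that its budget would be exceeded, the adversary does nothing. □

## 4 Conclusion and Future Research

For two Gaussian clusters, the gap $R_*$ between the outlying singular value and the bulk edge measures how much movement partial recovery can survive. It is the exact limit for efficient algorithms under Conjecture 2.2, and it is unconditionally the limit to first order near $\lambda=1$. For large $\lambda$, under the same conjecture, the adversary creates a gap between statistics and computation that the clean model does not have.

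Several questions remain. For $\epsilon>1/5$, Theorems 3.1(a) and 3.7 locate the critical distance near $\lambda=1$ only within the factor $\sqrt\epsilon/\psi(\epsilon)<1.4$. We have not found the information-theoretic threshold away from $\lambda=1$, or treated more than two clusters. Finally, our SDP is not the $k$-means relaxation of [MVW16], and we do not know whether that relaxation reaches $R_*$.
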